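# Optimal Compute Budgets for Hyperparameter Optimisation in Iterative Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Gaussian processes learn their hyperparameters from a few passes, or epochs, over a kernel matrix which is too large to store. We determine how many epochs are required. For unit signal scale and noise scale $\sigma$, we prove three results:

(i) In the worst case, no algorithm with subquadratic memory extracts more than a fraction $1-e^{-O(k\sigma)}$ of the Fisher information from $k\ge\log(1/\sigma)$ epochs in any fixed or random order, whatever it computes.

(ii) For every kernel, the pathwise gradient estimator with $s$ probes and an early-stopped coordinate solver retains a fraction $1-O(e^{-\Omega(k\sigma)}+1/s)$.

(iii) A solver can meet any fixed residual tolerance while retaining almost none of the information.

Thus $\Theta(\sigma^{-1}\log(1/\varepsilon))$ epochs are necessary and sufficient to estimate the marginal likelihood gradient to relative mean squared error $\varepsilon$. This number does not grow with the size of the dataset.

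## 1 Introduction

The hyperparameters of a Gaussian process (GP) are usually fitted by following the gradient of the marginal likelihood [18]. With $n$ observations, this gradient depends on the inverse of an $n\times n$ kernel matrix. For large $n$, even storing the matrix is out of reach.

Sparse methods [24] respond by replacing the matrix with a smaller one. Iterative methods keep the model and recompute rows of the matrix on demand, feeding them to conjugate gradients (CG) [9], alternating projections (AP) [25] or stochastic gradient descent (SGD) [13]. Lin et al. [14] compared these solvers in a common unit, the *epoch*, which is one evaluation of every entry. They obtained large speed-ups from a pathwise gradient estimator and from warm starts, and observed that solves become harder as the noise decreases. They left open how a limited budget affects hyperparameter learning, and whether the residual norm is a suitable measure of progress.

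In this paper, we ask how far any such improvement can go. We measure a method by the share of the statistical information in the data which survives its computation. Our contributions are as follows:

- We prove a **Cramér–Rao bound for limited compute budgets**. It is unconditional and allows arbitrary nonlinear computation with $o(n^2)$ bits of memory. It applies to entire training runs, including warm starts, reshuffling and preconditioning. With $o(1/\sigma)$ epochs, the surviving share can tend to zero.
- We show that the **pathwise estimator attains the optimal budget** up to a constant factor, provided that targets and probes pass through the same early-stopped linear solver.
- We show that **no fixed residual tolerance suffices**. The residuals of pathwise systems fall at a universal rate which does not depend on the noise level.

## 2 Marginal Likelihood Gradients on a Compute Budget

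Let $K\in\mathbb R^{n\times n}$ be a kernel matrix with unit diagonal, let $0<\sigma\le1$, and write $H=K+\sigma^2I$. Unless stated otherwise, the targets follow the model, $y\sim\mathcal N(0,H)$. Logarithms are natural.

**The Gradient and Its Scale.** For a symmetric matrix $B$, define

$$
g_B=\tfrac12\,y^\top H^{-1}BH^{-1}y-\tfrac12\operatorname{tr}(H^{-1}B). \tag{1}
$$

If $\theta$ is a hyperparameter and $\dot H=\partial H/\partial\theta$, the gradient of the log marginal likelihood is $g=g_{\dot H}$. It has mean zero, and its variance is the Fisher information

$$
\mathcal I=\tfrac12\|H^{-1/2}\dot HH^{-1/2}\|_F^2 .
$$

Both terms in (1) are typically of order $n$, whereas their difference is of order $\sqrt n$. Errors must therefore be measured against $\sqrt{\mathcal I}$.

**Efficiency.** The *efficiency* of a statistic $T$ with finite, non-zero variance is its squared correlation with the gradient,

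$$
\operatorname{eff}(T)=\frac{\mathbb E[Tg]^2}{\operatorname{Var}(T)\,\mathbb E[\mathcal I]}\in[0,1].
$$

Expectations include $K$ when it is random. This quantity governs both gradients and parameter estimates. By least squares,

$$
\mathbb E(T-g)^2\ge(1-\operatorname{eff}(T))\,\mathbb E[\mathcal I]. \tag{2}
$$

If $T$ is a locally unbiased estimator of $\theta$, then $\mathbb E[Tg]=1$, so its variance is $1/\operatorname{eff}(T)$ times the Cramér–Rao bound $1/\mathbb E[\mathcal I]$.

### 2.1 A General Model of Iterative Methods

We charge only for kernel evaluations and memory.

**Definition 1.** Let $k\ge1$ be an integer. A *$k$-epoch algorithm* has $o(n^2)$ bits of working memory. Its read-only data are a random seed, the targets $y$, and $s\le\sqrt n$ independent prior samples $f_j\sim\mathcal N(0,K)$. It runs in three stages.

1. Before seeing $y$, it may add $o(n/\log n)$ adaptively chosen products $Kx$ to its read-only data, free of charge. The entries of $K$ and $x$ are rounded to $O(\log n)$-bit fixed-point numbers, and the products are then exact.
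2. It repeatedly selects a batch of indices, sees those rows of $K$ and $\dot H$, and updates its memory. The batch sizes sum to at most $kn$.
3. It outputs a real number $T$.

Selections, updates and the output are arbitrary measurable functions of the available information. The algorithm has *adaptivity* $M$ if, for each seed, at most $M$ different sequences of batches can occur.

**Which Methods Are Covered?** CG, SGD, and AP with cyclic or random blocks all have $M=1$. Stopping at a tolerance does not change this, because the remaining batches can be ignored. Greedy AP over $m_0$ equal blocks has $M\le m_0^{km_0}$. Stage 1 accommodates low-rank preconditioners such as pivoted Cholesky.

Changing the signal or noise scale acts entrywise on the kernel matrix. A whole training run over these hyperparameters is therefore a single algorithm, whatever its outer optimiser and warm starts, and $k$ is its total number of epochs.

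## 3 Limits of Every Low-Memory Algorithm

Our main result bounds the efficiency for the noise variance $\theta=\sigma^2$, for which $\dot H=I$.

**Theorem 1.** *There is a universal constant $C$ with the following property. For every $\sigma\le1/32$, there are random kernel matrices $K\in\mathbb R^{n\times n}$ with unit diagonal and $0\prec K\prec2I$ such that the following holds. Fix $k$ and $M$, and let*

$$
\ell=k+\log(1/\sigma)+\log\log(8M).
$$

*Every sequence of $k$-epoch algorithms with adaptivity $M$ and batch sizes at most $n/(C\ell^2)$ satisfies*

$$
\limsup_{n\to\infty}\ \operatorname{eff}(T)\le1-e^{-C\sigma\ell}.
$$

The proof is in Appendices A.1–A.5. The algorithm may know $\sigma$ and the distribution of $K$.

For small budgets, the theorem says that every locally unbiased estimator has asymptotic variance at least $1/(C\sigma\ell)$ times the Cramér–Rao bound. This factor is unbounded as $\sigma\to0$. For large budgets, (2) shows that the relative mean squared error of the gradient cannot fall below $e^{-C\sigma\ell}$. Greedy selection among a large fixed number $m_0$ of blocks adds only $O(\log(km_0))$ to $\ell$.

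**Do Existing Lower Bounds Imply This?** Braverman et al. [4], Chewi et al. [6], Dereziński et al. [8] and Shamir [19] bound the number of matrix–vector products needed to solve a system or to estimate $\operatorname{tr}H^{-1}$. Their model does not capture the cost of reading individual rows. Lee and Sidford [12] treat coordinate methods under a span assumption. Memory lower bounds for regression concern fresh samples [17, 20], or the space needed to find a solution vector in a stream [7]. Sharan et al. [20] single out repeated access to a fixed dataset as a further challenge.

There is also a statistical obstacle. Hardness of either term in (1) does not imply hardness of their difference, since their errors can cancel, as they do in Section 4. An estimator also need not solve any linear system. We must exclude every way of correlating with one scalar, at the scale of its random fluctuations.

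**Where Does the Information Hide?** We take $K$ to be a shifted Gaussian matrix. We split the perturbation $\dot H=I$ into a part which has less Fisher information and a multiple of a Chebyshev polynomial of degree $O(\ell)$ in that matrix. The algorithm turns out to be almost blind to the second part.

To see why, write $y=f+\sigma z$. The observation noise $z$ is independent of $K$, so it acts as a standard probe vector hidden inside the data. Detecting the polynomial amounts to predicting a sum of terms $z^\top G_J\cdots G_1z$, where the $G_i$ are tiles of the matrix along a path. For almost every path, the algorithm visits the tiles in the wrong order to carry $z$ to the middle from either end. It also lacks the memory to keep them for later.

## 4 Attaining the Limit with the Pathwise Estimator

The pathwise estimator of Lin et al. [14] uses probes $\xi_j=f_j+\sigma z_j$ with $z_j\sim\mathcal N(0,I)$. They have the same distribution as $y$. We combine them with accelerated randomised coordinate descent [12, 15].

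For a fixed sequence of coordinates, $k$ epochs of this solver define a linear map $S\approx H^{-1}$. Its transpose can be applied at the same cost (Appendix A.6). We draw two independent copies $S_1,S_2$ and set

$$
t(b)=(S_1^\top b)^\top\dot H\,(S_2^\top b),\qquad
\hat g=\frac12\,t(y)-\frac1{2s}\sum_{j=1}^st(\xi_j). \tag{3}
$$

All right-hand sides share their kernel evaluations. Hence (3) uses $2k+1$ epochs, stores $O(ns)$ numbers, and has $M=1$.

**Theorem 2.** *Let $K$ be any kernel matrix with unit diagonal and let $\dot H$ be any symmetric matrix. Suppose $\eta=2e^{-k\sigma/\sqrt2}\le1$. If $y\sim\mathcal N(0,H_0)$ and $\Gamma=H^{-1/2}H_0H^{-1/2}$, then*

$$
\mathbb E(\hat g-g)^2\le\Big[9\eta\big(\|\Gamma\|^2+\tfrac12\|\Gamma-I\|_F^2\big)+\frac{16}s\Big]\,\mathcal I .
$$

*In particular, the bound is $(9\eta+16/s)\,\mathcal I$ when $H_0=H$.*

The general form covers all hyperparameters within a bounded Fisher distance of the truth.

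**Why Is There No Dependence on $n$?** A constant solver error can shift each term of (3) by order $n$. Removing that shift through accuracy alone would cost an extra factor of $\log n$ in the budget. However, both terms shift equally, because the same map acts on identically distributed vectors. This is the principle of indirect inference [10], and it is related to the estimating equations of Anitescu et al. [3]. Stein et al. [22] analysed the effect of finitely many probes under exact solves.

**Corollary 3.** *Let $\sigma\le1/32$ and $0<\varepsilon\le1/2$. Consider algorithms with $M=1$ and batches of size $o(n)$. The least budget which guarantees $\mathbb E(T-g)^2\le\varepsilon\,\mathcal I$ for all kernels, all hyperparameters and all large $n$ is*

$$
\Theta\big(\sigma^{-1}\log(1/\varepsilon)\big)\ \text{epochs}.
$$

*Proof.* For sufficiency, take $k=\lceil\sqrt2\,\sigma^{-1}\log(72/\varepsilon)\rceil$ and $s=\lceil64/\varepsilon\rceil$ in Theorem 2. Finite precision is treated in Appendix A.6.

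For necessity, let $X=\sigma^{-1}\log(1/\varepsilon)$. Theorem 1 and (2) give $k+\log(1/\sigma)+1\ge X/C$. Since $1/\sigma\le2X$ and $k\ge1$, this implies $k=\Omega(X)$. ∎

## 5 Can a Residual Tolerance Replace the Budget?

Solvers are commonly stopped when the relative residual norm reaches a tolerance $\tau$. For pathwise systems, this happens after a number of epochs which does not depend on the conditioning.

**Proposition 4.** *Let $K$ be any kernel matrix with unit diagonal and let $b\sim\mathcal N(0,H)$. Starting from zero, run $k$ epochs of AP on $Hu=b$ with independent, uniformly random single coordinates. Then*

$$
\mathbb E\|b-Hu\|^2\le\frac{\mathbb E\|b\|^2}{ek}.
$$

The proof is in Appendix A.7. After $k=\lceil1/(e\tau^2)\rceil$ epochs, the target system and all pathwise probe systems meet the tolerance in root mean square, for every $\sigma$. On the matrices of Theorem 1, any statistic computed from these solutions has limiting efficiency at most $C\sigma(k+\log(1/\sigma)+1)$. For fixed $\tau$, this tends to zero with $\sigma$. A tolerance chosen independently of the noise level therefore guarantees no positive share of the information.

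## 6 Conclusion

In the worst case, statistically accurate marginal likelihood gradients cost $\Theta(\sigma^{-1}\log(1/\varepsilon))$ epochs. The pathwise estimator achieves this cost. Warm starts can spread it over a training run, but they cannot reduce its order.

The lower bound takes $n\to\infty$ with $k$, $\sigma$ and $M$ fixed, and its constants are large. It does not cover greedy selection among a number of blocks which grows with $n$. It also does not cover methods which exploit the input locations directly, and particular kernels may be easier than the worst case. The upper bound assumes exact prior samples. Extending Theorem 1 to unrestricted adaptivity remains open.

## References

[1] N. Alon and W. Maass. Meanders and their applications in lower bounds arguments. *J. Comput. Syst. Sci.*, 1988.

[2] G. Anderson, A. Guionnet and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

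[3] M. Anitescu, J. Chen and M. Stein. An inversion-free estimating equations approach for Gaussian process models. *J. Comput. Graph. Stat.*, 2017.

[4] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[5] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM J. Comput.*, 2012.

[6] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM*, 2024.

[7] Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

[8] M. Dereziński, E. Epperly and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[9] J. Gardner, G. Pleiss, D. Bindel, K. Weinberger and A. Wilson. GPyTorch: Blackbox matrix-matrix Gaussian process inference with GPU acceleration. *NeurIPS*, 2018.

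[10] C. Gouriéroux, A. Monfort and E. Renault. Indirect inference. *J. Appl. Econometrics*, 1993.

[11] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[12] Y. T. Lee and A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. *FOCS*, 2013.

[13] J. A. Lin, J. Antorán, S. Padhy, D. Janz, J. M. Hernández-Lobato and A. Terenin. Sampling from Gaussian process posteriors using stochastic gradient descent. *NeurIPS*, 2023.

[14] J. A. Lin, S. Padhy, B. Mlodozeniec, J. Antorán and J. M. Hernández-Lobato. Improving linear system solvers for hyperparameter optimisation in iterative Gaussian processes. *NeurIPS*, 2024.

[15] Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.*, 2012.

[16] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

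[17] OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.

[18] C. Rasmussen and C. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

[19] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

[20] V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

[21] S. Sodin. Random matrices, nonbacktracking walks, and orthogonal polynomials. *J. Math. Phys.*, 2007.

[22] M. Stein, J. Chen and M. Anitescu. Stochastic approximation of score functions for Gaussian processes. *Ann. Appl. Stat.*, 2013.

[23] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

[24] M. Titsias. Variational learning of inducing variables in sparse Gaussian processes. *AISTATS*, 2009.

[25] K. Wu, J. Wenger, H. Jones, G. Pleiss and J. Gardner. Large-scale Gaussian processes via alternating projection. *AISTATS*, 2024.

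## A Mathematical Derivations

### A.1 Notation and Standard Tools

In A.1–A.5, the parameters $\sigma,k,M$ are fixed and $n\to\infty$. Implied constants may depend on these parameters. We set

$$
q=\log(8M),\qquad h=\lceil3000\,\ell\rceil,\qquad J=8h-1,\qquad \gamma=2^{-25}/(kh).
$$

For large enough $C$, the batches in Theorem 1 have at most $\gamma n$ rows.

Let $W$ be symmetric with zero diagonal and independent $\mathcal N(0,1/n)$ entries above it. Let $\mu$ be the semicircle law on $[-2,2]$. The Chebyshev polynomials defined by

$$
\sum_{j\ge0}U_j(x)t^j=(1-xt+t^2)^{-1} \tag{4}
$$

are monic and orthonormal under $\mu$. They satisfy $U_j(2\cosh a)=\sinh((j+1)a)/\sinh a$.

We use the following known facts.

- **Random matrices** [2]. For polynomial or bounded continuous $\phi$, we have $n^{-1}\mathbb E\operatorname{tr}\phi(W)\to\int\phi\,d\mu$. For fixed $t>0$, the event $\|W\|>2+t$ has exponentially small probability. So does the event $\|G\|>3$ for an $N\times N$ matrix $G$ with independent $\mathcal N(0,1/N)$ entries. Both norms have bounded moments of every order.
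- **Poincaré inequality** [2]. If $x\sim\mathcal N(0,vI)$, then $\operatorname{Var}F(x)\le v\,\mathbb E\|\nabla F(x)\|^2$.
- **Talagrand's inequality** [23]. The quadratic Wasserstein distance satisfies $\mathcal W_2^2(P,\mathcal N(0,vI))\le2v\,\mathrm{KL}(P\,\|\,\mathcal N(0,vI))$.
- **Hypercontractivity** [11]. A quadratic polynomial $Q$ in Gaussian variables satisfies $\|Q\|_{L^r}\le(r-1)\|Q\|_{L^2}$ for $r\ge2$.

### A.2 A Hard Kernel Matrix

Let $a=2\sigma$, $\lambda=2\cosh a$, $\beta=\lambda/(1+\sigma^2)>2$ and $\beta'=(2+\beta)/2$. Condition $W$ on the event $\|W\|\le\beta'$ and set

$$
K=I-W/\beta,\qquad H=(\lambda I-W)/\beta .
$$

Then $K$ has unit diagonal and $0\prec K\prec2I$. The main step of the proof is the following statement.

**Proposition 5.** *For algorithms as in Theorem 1 with $\mathbb ET^2\le1$,*

$$
\limsup_{n\to\infty}\ n^{-1/2}\,\big|\mathbb E[T\,g_{U_J(W)}]\big|\le6q\,\sigma^{-2}8^{-h}.
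$$

*Proof of Theorem 1, given Proposition 5.* Shift and rescale $T$ to have mean zero and variance one. With $\psi(x)=1-U_J(x)/U_J(\lambda)$, linearity of (1) gives

$$
g=g_{\psi(W)}+g_{U_J(W)}/U_J(\lambda). \tag{5}
$$

Evaluating (4) at $t=e^{-a}$ gives $(\lambda-x)^{-1}=\sum_je^{-(j+1)a}U_j(x)$. Therefore

$$
\frac{\mathbb E[\mathcal I]}n\to\frac{\beta^2}2\sum_{i=1}^\infty e^{-2ia}.
$$

Subtracting (4) at $x$ from (4) at $\lambda$ and comparing coefficients gives

$$
\frac{\psi(x)}{\lambda-x}=\sum_{j=0}^{J-1}\frac{U_{J-1-j}(\lambda)}{U_J(\lambda)}\,U_j(x).
$$

The $j$-th coefficient equals $\sinh((J-j)a)/\sinh((J+1)a)$, which is at most $e^{-(j+1)a}$. Writing $\rho=e^{-2Ja}$, we obtain

$$
\lim_{n\to\infty}\frac{\mathbb E\,g_{\psi(W)}^2}{\mathbb E[\mathcal I]}
\le\frac{\sum_{i=1}^Je^{-2ia}}{\sum_{i=1}^\infty e^{-2ia}}=1-\rho .
$$

We have $U_J(\lambda)\ge1$, and $\mathcal I\ge n/18$ because $H\preceq3I$. Apply Cauchy–Schwarz to the first term of (5) and Proposition 5 to the second. This yields

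$$
\limsup\sqrt{\operatorname{eff}(T)}\le\sqrt{1-\rho}+\delta,\qquad\delta=30q\,\sigma^{-2}8^{-h}.
$$

Since $\sigma\le1/32$, we have $\rho\ge e^{-32h\sigma}\ge e^{-h}$ and $1-\rho\ge\sigma$. Moreover, $90q\sigma^{-3}\le e^{8\ell}\le(8/e)^h$. Hence $3\delta\le\sigma e^{-h}\le\rho(1-\rho)$, and

$$
\limsup\operatorname{eff}(T)\le1-\rho+3\delta\le1-\rho^2\le1-e^{-64h\sigma}.\qquad∎
$$

### A.3 Separating the Noise from the Kernel Matrix

The vectors $y$ and $f_j$ depend on all entries of $W$. We first replace this dependence by a short list of matrix–vector products.

Define $\nu>0$ by $2\nu^2=1-\beta'/\beta$. Using independent standard Gaussian vectors, write

$$
y=K^{1/2}w+\sigma z,\qquad f_j=(K-\nu^2I)^{1/2}w_j+\nu w_j' . \tag{6}
$$

When $\|W\|\le\beta'$, the binomial series in $W$ for both square roots converge geometrically. With probability $1-o(1)$, the first terms in (6) can thus all be computed to error $n^{-2}$ from $O((s+1)\log n)$ fixed-point products as in stage 1.

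The *surrogate experiment* differs from the original in two ways. It does not condition $W$, and it uses these approximations in (6), clipping any overflow. The algorithm is extended to any new inputs within the same limits on its batches. We regard $w,w_j,w_j'$ as part of the seed. Then $W$, $z$ and the seed are independent. All read-only data are functions of the seed, of $z$, and of $o(n/\log n)$ *initial products* which do not involve $z$.

Write $Q(B)=z^\top Bz-\operatorname{tr}B$.

**Lemma 6.** *Proposition 5 holds if, in the surrogate experiment, every uniformly bounded sequence of outputs satisfies*

$$
\big|\mathbb E[T\,Q(U_J(W))]\big|\le\big(12q\,8^{-h}\|T\|_{L^2}+o(1)\big)\sqrt n . \tag{7}
$$

*Proof.* Let $B=U_J(W)$. In the original experiment, $z$ has conditional law $\mathcal N(\sigma H^{-1}y,\,I-\sigma^2H^{-1})$ given $W$ and the inputs of the algorithm. The conditional mean of $Q(B)$ is therefore $2\sigma^2g_B$, and

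$$
\mathbb E[T\,Q(B)]=2\sigma^2\,\mathbb E[T\,g_B].
$$

In both experiments, $\|Q(B)\|_{L^4}=O(\sqrt n)$. By the inequalities of Hölder and Markov, replacing $T$ by $T\mathbf 1\{|T|\le c\}$ changes the left side by $O(\sqrt{n/c})$. We may thus assume that $T$ is bounded, and let $c\to\infty$ at the end.

Given $W,w,w_j$, the inputs $(y,f_1,\dots,f_s)$ in the two experiments are Gaussian with the same covariance. With probability $1-o(1)$, their means differ by at most $\sqrt{s+1}\,n^{-2}$. We can therefore couple the experiments so that $W$ and all inputs agree with probability $1-o(1)$. On this event, the outputs agree and the two versions of $z$ differ by at most $n^{-2}/\sigma$. Hence $\mathbb ET^2$ changes by $o(1)$, and $\mathbb E[TQ(B)]$ changes by $o(\sqrt n)$. ∎

From now on we work in the surrogate experiment and fix the seed. All error terms are uniform in the seed, so (7) follows by averaging.

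### A.4 Paths Which the Algorithm Cannot Follow

In this subsection, the sequence of batches is fixed. Cutting such a sequence into segments to obtain a communication problem is a classical device [1]. The link between Chebyshev polynomials and non-backtracking paths is also standard [21].

**Segments and Blocks.** Group consecutive batches into $R\le k/\gamma+1$ *segments*, each containing at most $2\gamma n$ row reads. Classify the rows by the set of segments which read them. This gives at most $2^R$ classes.

Let $m\ge2^{R+1}$ be a large constant. Cut each class into *blocks* of size $N=\lfloor n/m\rfloor$, and put all remainders into one leftover group. For large $n$, the number $m'$ of blocks lies between $m-2^R$ and $m$, and the blocks cover at least $n/2$ rows. The fraction $p_t$ of blocks read by segment $t$ therefore satisfies

$$
p_t\le4\gamma,\qquad\sum_tp_t\le2k. \tag{8}
$$

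A *tile* is the submatrix of $W$ between two groups, identified with its transpose.

**Paths.** A *path* is a sequence $v=(v_0,\dots,v_J)$ of distinct blocks. Its $i$-th edge is the tile between $v_{i-1}$ and $v_i$. With $P_{v_i}$ the coordinate projections, define

$$
W_v=P_{v_J}WP_{v_{J-1}}W\cdots WP_{v_0}.
$$

A segment *sees* an edge if it reads one of its two blocks. The $4h$ odd-numbered edges are called *candidates*, and no two of them share a block. The first $2h$ form the left side and the other $2h$ form the right side.

A path is *good* if we can select $h$ candidates on each side, called *private*, with two properties:

- **(G1)** No segment sees two private edges.
- **(G2)** List the private edges of either side from the end of the path inwards. There are no segments $t_1<\dots<t_h$ such that $t_i$ sees the $i$-th edge for every $i$.

**Lemma 7.** *If $m$ is large enough, then $B=U_J(W)-\sum_{v\text{ good}}W_v$ satisfies*

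$$
\mathbb E\|B\|_F^2\le(9\cdot64^{-h}+o(1))\,n,\qquad\operatorname{Var}\|B\|_F^2=O(1).
$$

*Proof.* Draw $v_0,\dots,v_J$ independently and uniformly. The candidates are independent, and segment $t$ sees each with probability at most $2p_t$.

Scan the candidates in order. Reject one if it is seen by more than $2^{11}k$ segments, or by a segment which sees a previously accepted candidate. By (8) and Markov's inequality, the conditional probability of rejection is at most

$$
\frac{4k}{2^{11}k}+4h\cdot2^{11}k\cdot8\gamma=2^{-8}.
$$

A given side therefore has fewer than $h$ accepted candidates with probability at most $\binom{2h}h2^{-8h}\le64^{-h}$. The probability that some $h$ candidates on this side violate (G2) is at most

$$
\binom{2h}h\frac{(4k)^h}{h!}\le\Big(\frac{16ek}h\Big)^h\le64^{-h}.
$$

A block repeats with probability at most $(J+1)^2/m'$. For large $m$, there are thus at least $(1-9\cdot64^{-h})\,m^{J+1}$ good paths.

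Each entry of $W_v$ is a sum over self-avoiding walks of products of $J$ distinct Gaussian variables. Such a product is orthogonal in $L^2$ to every other monomial of degree at most $J$. A self-avoiding walk is determined by its starting point and its set of edges. Since $U_J$ is monic, it follows that

$$
\mathbb E\langle W_v,W_{v'}\rangle=0\quad(v\ne v'),\qquad
\mathbb E\langle U_J(W),W_v\rangle=\mathbb E\|W_v\|_F^2=\frac{N^{J+1}}{n^J}.
$$

Together with $\mathbb E\|U_J(W)\|_F^2=(1+o(1))n$, this proves the first claim.

The gradient of $\|B\|_F^2$ with respect to $W$ has Frobenius norm $O(\sqrt n\,(1+\|W\|)^{2J})$. The Poincaré inequality gives the second claim. ∎

The next lemma is a Gaussian form of pointer chasing [16], run from both ends of the path. Its final step plays the role of a gap-Hamming bound [5].

**Lemma 8.** *For every good path $v$ and every uniformly bounded output, $\mathbb E[T\,Q(W_v)]=o(\sqrt n)$.*

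*Proof.* Rescale the edges of the path by $\sqrt{n/N}$. They become independent matrices with independent $\mathcal N(0,1/N)$ entries. Call all entries of $W$ outside the private edges *public*.

*Step 1: the transcript.* Record each initial product tile by tile. Then reveal $z$, and record the memory at the end of each segment. The recorded messages contain $L=o(n^2)$ bits in total.

Let $\mathcal F_{-1}$ be generated by the public entries and the records of the initial products. Let $\mathcal F_0$ add $z$, and let $\mathcal F_t$ further add the first $t$ memory states. The output is $\mathcal F_R$-measurable.

Given the public entries, $z$ and the earlier messages, each message depends on at most one private edge. For the memory states, this is (G1). Fixing the messages therefore restricts the private edges to a product set, so they remain independent given each $\mathcal F_t$. Given $\mathcal F_{-1}$, they are also independent of $z$.

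A private edge $G$ has mutual information at most $L$ with $\mathcal F_t$. Talagrand's inequality, applied conditionally on $\mathcal F_t$, couples $G$ to a matrix $G'$ with

$$
\mathbb E\|G-G'\|_F^2\le2L/N=o(n). \tag{9}
$$

Here $G'$ has independent $\mathcal N(0,1/N)$ entries and is independent of $\mathcal F_t$. We construct it from $G$, $\mathcal F_t$ and fresh randomness only.

*Step 2: the propagated vectors stay hidden.* Say that $x\in\mathbb R^N$ is *hidden from* $\mathcal F$ if

$$
\mathbb E\,\mathcal W_2^2\big(\operatorname{law}(x\mid\mathcal F),\,\mathcal N(0,I)\big)=o(n).
$$

By convexity, $x$ is then also hidden from every smaller $\sigma$-field.

Let $G_1,\dots,G_h$ be the private edges on the left. Let $x_0$ be the restriction of $z$ to $v_0$, and set $x_i=G_iA_ix_{i-1}$. Here $A_i$ is the product of the intervening public edges, or the identity if there are none. Set $\tau_0=0$. Let $\tau_i$ be the first segment after $\tau_{i-1}$ which sees $G_i$, or $R+1$ if there is none. By (G2), $\tau_h=R+1$.

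We claim that $x_i$ is hidden from $\mathcal F_{\tau_i-1}$. This holds for $i=0$, because $z$ is independent of $\mathcal F_{-1}$.

Suppose it holds for $i-1$, and write $\mathcal F=\mathcal F_{\tau_{i-1}-1}$. Let $\mathcal G$ be generated by $\mathcal F$, $z$ and all private edges other than $G_i$. Then $x_{i-1}$ is $\mathcal G$-measurable. Using fresh randomness, couple it to a standard Gaussian vector $\zeta$ which is independent of $\mathcal F$ and satisfies $\mathbb E\|x_{i-1}-\zeta\|^2=o(n)$. Couple $G_i$ to $G'$ as in (9), and let $\Delta=G_i-G'$. By Step 1, the pair $(G_i,G')$ is independent of $(\mathcal G,\zeta)$ given $\mathcal F$. Now

$$
x_i=G'A_ix_{i-1}+\Delta A_i\zeta+\Delta A_i(x_{i-1}-\zeta).
$$

The operator norms of $\Delta$ and $A_i$ are bounded outside an event of exponentially small probability. That event contributes $o(1)$ to all second moments below.

- The third term has mean square $o(n)$ by the choice of $\zeta$.
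- The second term has mean square $\mathbb E\|\Delta A_i\|_F^2=o(n)$ by (9).
- The first term equals $\|A_ix_{i-1}\|/\sqrt N$ times a standard Gaussian vector independent of $\mathcal G$. The squared prefactor is a product of boundedly many independent $\chi^2_N/N$ variables, so the prefactor tends to one in $L^2$.

Thus $x_i$ is hidden from $\mathcal G$. No segment $t$ with $\tau_{i-1}\le t<\tau_i$ sees $G_i$, by (G1) and the definition of $\tau_i$. Hence $\mathcal F_{\tau_i-1}\subseteq\mathcal G$, which proves the claim.

In particular, $x=x_h$ is hidden from $\mathcal F_R$. So is the vector $x'$ obtained in the same way from the right end, using transposed edges.

*Step 3: their inner product is unpredictable.* Since $\operatorname{tr}W_v=0$, we have

$$
X:=(n/N)^{J/2}Q(W_v)=x'^\top Ax,
$$

where $A$ is the product of the public edges in the middle. Unconditionally, $\mathbb EX^2=N$.

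Given $\mathcal F_R$, the vectors $x$ and $x'$ are independent. Denote their conditional covariances by $\Sigma$ and $\Sigma'$. Comparing standard deviations along an eigenbasis gives

$$
\|\Sigma^{1/2}-I\|_F\le\mathcal W_2\big(\operatorname{law}(x\mid\mathcal F_R),\mathcal N(0,I)\big),
$$

and likewise for $\Sigma'$. Obtain $D$ and $D'$ from $\Sigma^{1/2}$ and $\Sigma'^{1/2}$ by capping the eigenvalues at one. Then

$$
\operatorname{Var}(X\mid\mathcal F_R)\ge\operatorname{tr}(\Sigma'A\Sigma A^\top)\ge\|D'AD\|_F^2 .
$$

By Step 2,

$$
\|D'AD-A\|_F\le\|A\|\big(\|D-I\|_F+\|D'-I\|_F\big)=o(\sqrt n)
$$

in probability. Also $\|A\|_F^2/N\to1$ in probability. Consequently $\mathbb E\operatorname{Var}(X\mid\mathcal F_R)\ge(1-o(1))N$, which leaves

$$
\mathbb E\big[\mathbb E[X\mid\mathcal F_R]^2\big]=o(n).
$$

Since $T$ is bounded and $\mathcal F_R$-measurable, Cauchy–Schwarz completes the proof. ∎

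### A.5 Proof of Proposition 5

It remains to prove (7). For each of the at most $M$ batch sequences $\omega$, let $T_\omega$ equal $T$ if the algorithm follows $\omega$, and zero otherwise. Then $T_\omega$ is the output of an algorithm with the fixed sequence $\omega$. That algorithm simulates the original one and aborts at the first deviation.

Apply A.4 to each $\omega$, and let $B_\omega$ be the remainder in Lemma 7. There are boundedly many sequences and paths, and at most one $T_\omega$ is non-zero. Lemma 8 therefore gives

$$
\big|\mathbb E[T\,Q(U_J(W))]\big|
\le\Big|\sum_\omega\mathbb E[T_\omega Q(B_\omega)]\Big|+o(\sqrt n)
\le\|T\|_{L^2}\,\big\|\max_\omega|Q(B_\omega)|\big\|_{L^2}+o(\sqrt n).
$$

Conditionally on $W$, the variable $Q(B_\omega)$ is quadratic in $z$ and has second moment at most $2\|B_\omega\|_F^2$. Hypercontractivity and $M^{1/q}\le e$ imply

$$
\mathbb E\big[\max_\omega Q(B_\omega)^2\,\big|\,W\big]
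\le\Big(\sum_\omega\mathbb E\big[|Q(B_\omega)|^q\,\big|\,W\big]\Big)^{2/q}
\le2e^2q^2\max_\omega\|B_\omega\|_F^2 .
$$

By both parts of Lemma 7, the last maximum has expectation at most $(9\cdot64^{-h}+o(1))n$. Since $3\sqrt2\,e<12$, this proves (7). Lemma 6 now gives Proposition 5. ∎

### A.6 Error of the Early-Stopped Pathwise Estimator

**The Solver.** Let $\alpha=\sigma/(\sqrt2\,n)$ and start from $u=v=0$. Each step draws a uniform index $i$ and sets

$$
p=\frac{u+\alpha v}{1+\alpha},\quad r=(Hp-b)_i,\quad
u^+=p-\frac r2e_i,\quad v^+=(1-\alpha)v+\alpha p-\frac{n\alpha}{\sigma^2}\,r\,e_i .
$$

After $kn$ steps, $u=Sb$ for a matrix $S$ which does not depend on $b$. The following bound is known [12, 15], and we include the argument to fix constants.

**Lemma 9.** *The matrix $E=I-H^{1/2}SH^{1/2}$ satisfies $\mathbb E[E^\top E]\preceq\eta I$.*

*Proof.* Let $u^*=H^{-1}b$ and $F(u)=\frac12\|u-u^*\|_H^2$, and define

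$$
\Psi=F(u)+\tfrac{\sigma^2}2\|v-u^*\|^2 .
$$

Since $H_{ii}\le2$, we have $F(u^+)\le F(p)-r^2/4$. With $\bar v=(1-\alpha)v+\alpha p$,

$$
\tfrac{\sigma^2}2\mathbb E\|v^+-u^*\|^2=\tfrac{\sigma^2}2\|\bar v-u^*\|^2-\alpha\langle\nabla F(p),\bar v-u^*\rangle+\tfrac14\mathbb Er^2 .
$$

We have $\alpha(\bar v-u^*)=\alpha(p-u^*)+(1-\alpha)(p-u)$. By strong convexity, the middle term is therefore at most

$$
-F(p)+(1-\alpha)F(u)-\tfrac{\alpha\sigma^2}2\|p-u^*\|^2 .
$$

Also $\|\bar v-u^*\|^2\le(1-\alpha)\|v-u^*\|^2+\alpha\|p-u^*\|^2$. Adding these bounds gives $\mathbb E\Psi^+\le(1-\alpha)\Psi$. Initially $\Psi\le\|u^*\|_H^2$, so $\mathbb E\|Sb-u^*\|_H^2\le\eta\|u^*\|_H^2$ for every $b$. ∎

*Proof of Theorem 2.* Let $A=H^{-1/2}\dot HH^{-1/2}$, so that $\|A\|_F^2=2\mathcal I$. Define $\hat A=(I-E_1)A(I-E_2)^\top$ and $D=\hat A-A$. Lemma 9, independence and the triangle inequality give

$$
(\mathbb E\|D\|_F^2)^{1/2}\le(2\sqrt\eta+\eta)\|A\|_F\le3\sqrt\eta\,\|A\|_F,\qquad
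\mathbb E\|\hat A\|_F^2\le16\|A\|_F^2 .
$$

With $w=H^{-1/2}y\sim\mathcal N(0,\Gamma)$ and $w_j=H^{-1/2}\xi_j\sim\mathcal N(0,I)$,

$$
\hat g-g=\frac12\big(w^\top Dw-\operatorname{tr}D\big)-\frac1{2s}\sum_{j=1}^s\big(w_j^\top\hat Aw_j-\operatorname{tr}\hat A\big).
$$

Condition on the two solvers. The two terms are then independent. The second has mean zero and variance at most $\|\hat A\|_F^2/(2s)$. The first has variance at most $\frac12\|\Gamma\|^2\|D\|_F^2$ and squared mean at most $\frac14\|\Gamma-I\|_F^2\|D\|_F^2$. Averaging over the solvers proves the theorem. ∎

**Applying the Transpose.** The state $x_t=(u_t,v_t)$ obeys $x_t=\Phi_tx_{t-1}+c_tb_{i_t}$. Here $\Phi_t$ and $c_t$ depend only on $i_t$ and on that row of $H$. Hence

$$
S^\top b=\sum_{t=1}^{kn}e_{i_t}\,c_t^\top\Phi_{t+1}^\top\cdots\Phi_{kn}^\top\,(b,0).
$$

One backward sweep evaluates this sum with $kn$ row reads and $O(n)$ stored numbers.

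**Finite Precision.** For fixed $k,\sigma,s$, the contraction of $\Psi$ with $b=0$ shows that every product of consecutive $\Phi_t$ has mean squared norm polynomial in $n$. Rounding errors are thus amplified only polynomially in mean square. Using $\lceil\sqrt n\rceil$-bit numbers, and returning zero on overflow, increases the mean squared error by $o(\mathcal I)$. The memory is then $O(n^{3/2})$ bits, as Definition 1 permits.

### A.7 Universal Decay of Pathwise Residuals

*Proof of Proposition 4.* The whitened error $d_t=H^{1/2}(u_t-H^{-1}b)$ starts with covariance $I$. A step on coordinate $i$ multiplies it by $I-\Pi_i$, where $\Pi_i$ is the orthogonal projection onto $H^{1/2}e_i$. Its covariance therefore evolves by the map

$$
\mathcal T(X)=\frac1n\sum_{i=1}^n(I-\Pi_i)X(I-\Pi_i).
$$

This map is an average of orthogonal projections for the Frobenius inner product. It is thus self-adjoint, with spectrum in $[0,1]$.

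The step decreases $\|d_t\|^2$ by $(b-Hu_t)_i^2/H_{ii}$. Since the diagonal of $H$ is constant,

$$
\frac{\mathbb E\|b-Hu_t\|^2}{\operatorname{tr}H}
=\big\langle I,(\mathcal T^t-\mathcal T^{t+1})I\big\rangle
\le n\max_{0\le x\le1}x^t(1-x)\le\frac n{et}.
$$

Set $t=kn$ and use $\operatorname{tr}H=\mathbb E\|b\|^2$. ∎
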